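\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\G}{\mathcal G}
\newcommand{\Cyc}{\mathbb C(\G)}
\newcommand{\wf}{\mathsf f}
\newcommand{\wv}{\mathsf d}
\newcommand{\wc}{\mathsf c}

\title{Two Unary Potentials Make the\\ Planar Cycle Covering Bound Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The planar cycle covering bound for a binary Markov random field (MRF) maximizes
the value of a matching problem over all ways of splitting the unary potentials.
We ask whether this outer optimization becomes simple when the unary potentials
are few. We show that two of them, on adjacent faces, already make it as hard as
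general linear programming, although the exact ground state then takes only two
matchings. The duality gap encodes the value of an arbitrary matrix game, every
rational polytope occurs as the set of optimal pseudo-marginals, and deciding
whether the bound is tight is P-complete. We also show that for such models the
linear number of variational parameters in the covering graph is optimal up to a
constant factor.
\end{abstract}

\section{Introduction}

Lower bounds on the energy of an MRF are commonly computed by dual decomposition,
in which a combinatorial solver is called repeatedly while an outer loop adjusts
variational parameters. For binary models the outer loop can sometimes be
dispensed with. The tree-reweighted bound has half-integral solutions and comes
from one maximum flow \citep{HHS84}. On a planar graph without unary potentials,
the stronger cycle bound is exact and comes from one perfect matching
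\citep{Hadlock75,BM86}.

\citet{YIF11} extended the second method to planar graphs with unary potentials.
Their planar cycle covering (PCC) graph has an auxiliary node in each face, and
each unary potential is split among the neighboring auxiliary nodes. The best
split gives the cycle bound. Here the outer loop, with its linear number of
parameters, exists only to accommodate the unary potentials. Does it become simple
when there are very few of them? One might hope for a number of parameters that
depends only on the number of unary potentials, or for solutions with small
denominators that a single larger matching could find.

With more labels, relaxations are known to be difficult. \citet{PW15} proved that
the local polytope of three-label models is \emph{universal}: it represents every
polytope, and every linear program reduces to optimization over it, even on planar
graphs. They later treated the Potts model and relaxations of several other NP-hard
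problems \citep{PW17,PW19}. Directed two-commodity flow is complete for linear
programming in a similar sense \citep{Itai78,DKZ22}. We know of no such result for
the cycle bound of a binary pairwise model, even on arbitrary graphs.

We prove that the cycle bound is universal in the first case where it can fail to
be exact. This is the case of two unary potentials on adjacent faces, which is a
max-cut problem on a graph with a single crossing. Exact inference is still easy
there, so the difficulty belongs to the relaxation alone. The proof is a graphical
construction that turns a matrix game into an arrangement of wires. We then give
lower bounds on the number of parameters that apply to covering graphs of any size.

\section{Exact Inference with Two Unary Potentials}

Let $\G$ be a connected simple plane graph on $n$ nodes. Up to an additive
constant, a binary MRF on $\G$ has energy
\[
E(X)=\sum_{ij\in\G}\theta_{ij}[X_i\ne X_j]+\sum_i\theta_i[X_i\ne0],
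\qquad X\in\{0,1\}^n .
\]
We write $E_{MAP}$ for its minimum. Form $\G_1$ by joining a new node $0$ to every
node of $\G$, and put $X_0=0$ and $\theta_{0i}=\theta_i$. The \emph{cut vector} of a
state has entries $x_{ij}=[X_i\ne X_j]$ on the edges of $\G_1$, and the energy is
$E(x)=\sum_e\theta_ex_e$. Any additive constant is included in all bounds below.

If the nodes with $\theta_i\neq0$ lie on one face, node $0$ can be drawn in that
face. The edges of nonzero weight then form a planar graph, and one minimum-weight
perfect matching gives $E_{MAP}$. The next case is an MRF whose only nonzero unary
parameters are $\theta_s$ and $\theta_t$, where $s$ and $t$ lie on two faces with a
common edge. We call this a \emph{two-field} MRF.

A two-field MRF can be solved with two matchings. Let $u$ be an end of the common
edge, where we may assume $u\ne s$, and try both values of $[X_s\ne X_u]$. When the
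value is $1$, substitute $1-X_s$ for $X_s$, which negates the parameters at $s$ and
adds a constant. In both cases $s$ can now be merged with $u$ inside their common
face, after which the two unary potentials share a face. This is the simplest
instance of the algorithms of \citet{Chimani20} and \citet{Kobayashi19} for max-cut
with few crossings.

\section{Inference with Covering Graphs}

A \emph{covering graph} $H$ is a finite graph whose nodes are copies of nodes of
$\G_1$, with no edge between two copies of the same node. Each edge of $H$ is then
a copy of a pair $e$ of nodes of $\G_1$. We allow pairs that are not edges of
$\G_1$, and give them $\theta_e=0$. Every pair with $\theta_e\ne0$ must have a copy.

A \emph{split} assigns weights to the edges of $H$ that sum to $\theta_e$ over the
copies of each pair $e$. The number $d(H)$ of variational parameters is the
dimension of the space of splits, to which a pair with $c\ge1$ copies contributes
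$c-1$. The bound $E_H\le E_{MAP}$ is the maximum over splits of the minimum energy
of $H$.

Call a distribution on the states of $H$ \emph{consistent} if all copies of each
pair $e$ are cut with the same probability $x_e$. Linear programming duality gives
\begin{equation}\label{eq:dual}
E_H=\min\{E(x): x \text{ comes from a consistent distribution}\}.
\end{equation}
The PCC graph consists of $\G$ and one copy of node $0$ in each face, joined to all
nodes of that face. It is planar and has fewer than $5n$ parameters. Its bound is
written $E_{PCC}$.

The \emph{cycle polytope} $\Cyc$, also called the metric polytope of $\G_1$,
consists of the vectors $x$ with entries in $[0,1]$ on the edges of $\G_1$ such that
\begin{equation}\label{eq:cycle}
\sum_{e\in F}(1-x_e)+\sum_{e\in C\setminus F}x_e\ \ge\ 1
\end{equation}
for every cycle $C$ of $\G_1$ and every set $F$ of an odd number of its edges
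\citep[see][]{BM86,SJ07}. Its points are the pseudo-marginals. We think of $x_e$ as
a length and write $x(P)$ for the length of a path. Taking $|F|=1$ shows that no
edge is longer than a path between its ends.

An inequality for a cycle with a chord is the sum of inequalities for two shorter
cycles. It is therefore enough to impose \eqref{eq:cycle} on the cycles of $\G$ and
on the triangles through node $0$. We will use the theorem of \citet{BM86} that, on
a planar graph, the cycle inequalities and the bounds $0\le x_e\le1$ describe the
convex hull of the cut vectors. It gives the main result of \citet{YIF11} in the
following form.

\begin{lemma}\label{lem:pcc}
$E_{PCC}=\min\{E(x):x\in\Cyc\}$.
\end{lemma}
\begin{proof}
A vector $x$ is feasible in \eqref{eq:dual} exactly when its copy on the PCC graph
satisfies the bounds and the cycle inequalities. The PCC graph contains every cycle
of $\G$ and a copy of every triangle through $0$, so a feasible $x$ lies in $\Cyc$.
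Conversely, let $x\in\Cyc$. A cycle of the PCC graph with an odd set $F$ maps to a
closed walk in $\G_1$. This walk decomposes into cycles and edges traversed twice.
One piece has an odd number of steps from $F$, and contributes at least $1$ to
\eqref{eq:cycle}.
\end{proof}

The metric polytope of a graph is the coordinate projection of that of the complete
graph on the same nodes \citep{Barahona93}. The second half of the proof therefore
shows that $E_H\le E_{PCC}$ for every planar covering graph $H$.

\section{Wiring Diagram Models}

A \emph{wiring diagram} is a list of wires, ordered from bottom to top, together
with a sequence of $\ell$ swaps of adjacent wires.\footnote{Wiring diagrams were
introduced by \citet{Goodman80} for pseudoline arrangements. Here two wires may
cross many times. Two wires crossing twice give the $K_{2,3}$ example familiar from
multicommodity flow \citep{OS81}.}
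We associate a plane graph $D$ with it. Begin with a vertical path $Q_0$ from $s$
up to $t$, with one edge for each wire. Suppose that the wires exchanged by swap
$i$ own the edges $ba$ and $ac$ of $Q_{i-1}$, with $b$ lowest. Add a node $a'$ to
the right of $Q_{i-1}$ and join it to $b$, $a$ and $c$. The edge $a'c$ belongs to
the wire of $ba$, and $ba'$ belongs to the wire of $ac$. Replacing $a$ by $a'$
gives the next \emph{column} $Q_i$. We call $aa'$ a \emph{diagonal}, and we call the
edges that belong to wires \emph{sides}.

The set of wires below a node is the same in every column containing that node.
Each wire $w$ thus defines a state $X^w$, equal to $1$ on the nodes above $w$ and
to $0$ elsewhere. In $D$, this state cuts exactly the sides of $w$ and the
diagonals of the swaps involving $w$. For a probability vector $\omega$ on the
wires, let $x^\omega$ be the corresponding average of the cut vectors of the $X^w$.

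Our graph $\G$ will be $D$ with one more edge $uv$. With $a,a',b,c$ as in swap $i$,
the quantities
\[
\sigma_i=x(Q_i)+x_{0s}-x_{0t},\qquad
\rho_i=x_{ab}+x_{ba'}-x_{aa'},\qquad
\rho_i'=x_{ac}+x_{ca'}-x_{aa'}
\]
are nonnegative on $\Cyc$. So is the penalty
\[
\Phi(x)=x_{0s}+(1-x_{0t})+\sum_{i=0}^{\ell}\sigma_i+\sum_{i=1}^{\ell}(\rho_i+\rho_i'),
\]
which vanishes at every $x^\omega$. Although $\Phi$ has only two unary terms, it
makes each wire carry a number unchanged through all of its crossings.

\begin{lemma}\label{lem:wire}
Let $x\in\Cyc$, and let $\omega_w$ be the length of the side of wire $w$ in $Q_0$.
Every side of $w$ has length within $\Phi(x)$ of $\omega_w$. If $\Phi(x)=0$, then
$\omega$ is a probability vector and $x=x^\omega$ on all edges of $\G_1$ other than
$uv$.
\end{lemma}
\begin{proof}
At swap $i$ the lengths on the two wires change by $\Delta=x_{ca'}-x_{ab}$ and
$\Delta'=x_{ba'}-x_{ac}$. We have
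\[
\Delta+\Delta'=\sigma_i-\sigma_{i-1},\qquad \Delta-\Delta'=\rho_i'-\rho_i .
\]
Both changes are thus at most $(\sigma_{i-1}+\sigma_i+\rho_i+\rho_i')/2$ in absolute
value. Summing along a wire proves the first claim.

If $\Phi(x)=0$, then $x_{0s}=0$, $x_{0t}=1$, every column has length $1$, and each
diagonal has the total length of its two wires. For a node $r$ on $Q_i$, the
inequalities $x_{0r}\le x(Q_i[s,r])$ and $1\le x_{0r}+x(Q_i[r,t])$ force
$x_{0r}=x(Q_i[s,r])=x^\omega_{0r}$.
\end{proof}

We now choose the diagram. Let $A$ be an $m\times N$ matrix of nonnegative integers
with nonzero rows $A_1,\dots,A_m$. As a matrix game it has value
\[
\nu=\max_y\min_j A_jy>0,
\]
where $y$ ranges over probability vectors. The maximizers are the \emph{optimal
strategies}.

From the bottom up, the initial order of the wires is a \emph{floor} $\wf$, a
\emph{divider} $\wv$, a \emph{ceiling} $\wc$, and \emph{lines} $1,\dots,N$. The first
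three wires form the \emph{band}. The swaps come in three kinds of move, shown here
with the lowest wire written first and with $w$ a line:
\[
\begin{array}{ll}
\text{pass:} & \wf\wv\wc w\to\wf\wv w\wc\to\wf w\wv\wc\to w\wf\wv\wc,
   \quad\text{or the reverse};\\[2pt]
\text{dip:} & \wf\wv\wc w\to\wf\wv w\wc\to\wf w\wv\wc\to\wf\wv w\wc\to\wf\wv\wc w;\\[2pt]
\text{reset:} & \wf\wv\wc\to\wv\wf\wc\to\wf\wv\wc .
\end{array}
\]
There is one \emph{round} for each row of $A$. Round $j$ begins with a reset. Then,
for each $w$ with $A_{jw}>0$ in increasing order, passes bring the band just below
line $w$, and that line dips $A_{jw}$ times. The band travels upward, except that
when the line it needs is already beneath it, it goes to the top, returns to the
bottom, and starts upward again. The last round ends by passing the band to the top.

Every line is passed the same odd number $\tau\le2m-1$ of times. The number of
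nodes is
\begin{equation}\label{eq:size}
n=N+4+2m+3\tau N+4\sum_{j,w}A_{jw}.
\end{equation}
Let $u$ be the node of $Q_0$ between floor and divider, and let $v$ be the node of
$Q_\ell$ between divider and ceiling. The outer boundary of $D$ is the cycle
$Q_0\cup Q_\ell$, which visits $s,u,t,v$ in that order. Drawing $uv$ outside it
gives a plane graph $\G$ in which $s$ and $t$ lie on the two faces bordering $uv$.

Write $\varphi,\gamma,\kappa$ and $\alpha=(\alpha_1,\dots,\alpha_N)$ for the entries
of $\omega$ on the floor, divider, ceiling and lines, and put $S=\sum_w\alpha_w$. As
in Lemma~\ref{lem:wire}, these are read from $x$ on the column $Q_0$. For an integer
threshold $k\ge0$, define
\begin{equation}\label{eq:energy}
E(x)=(n+1)\Phi(x)-x_{uv}+(2m-1)\gamma+(\tau+2k)S .
\end{equation}
This is the energy of a two-field MRF whose parameters are integers of magnitude
$O(n^2+k)$.

\section{Cycle Covering Bounds and Matrix Games}

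The energy \eqref{eq:energy} rewards a long edge $uv$, and the cycle inequalities
limit its length to the distance from $u$ to $v$. We first compute this distance
inside the band. Call a node \emph{inner} if it lies above the floor and below the
ceiling, and call a path of $D$ inner if all its nodes are.

\begin{lemma}\label{lem:band}
Let $\omega\ge0$, and give each edge of $D$ the total weight of the wires that cut
it. The shortest inner path from $u$ to $v$ has length
\[
\gamma+\tau S+2\sum_{j=1}^m\min(\gamma,A_j\alpha),
\]
and this length is attained by a path of sides.
\end{lemma}
\begin{proof}
Between moves, the current column has two inner nodes, a lower node $p$ and an
upper node $q$, joined by a side of the divider. Following the swaps shows that the
moves extend the graph on the inner nodes as follows.
\begin{itemize}
\item A pass of $w$ creates a new lower node $p'$ and a new upper node $q'$. It adds
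the sides $pp',qq'$ of $w$, the side $p'q'$ of the divider, and one of the diagonals
$pq'$, $qp'$.
\item A dip of $w$ keeps $p$. It creates a new upper node $q'$, a node $\hat q$ above
the divider, and a node $\hat p$ below the divider. It adds the sides
$q\hat q,\hat qq',p\hat p$ of $w$, the sides $\hat p\hat q,pq'$ of the divider, and
the diagonals $q\hat p,\hat pq'$.
\item A reset keeps $q$, creates a new lower node $p'$, and adds only the side $p'q$
of the divider.
\end{itemize}
Let $q_j$ be the upper node at the $j$th reset, and let $q_{m+1}=v$. The inner edges
added in round $j$ meet the earlier ones only at $q_j$. An inner path from $u$ to
$v$ therefore consists of the edge $uq_1$, of length $\gamma$, followed by one piece
from $q_j$ to $q_{j+1}$ in each round.

In a pass of $w$, the three edges between old and new nodes separate $q_j$ from
$q_{j+1}$, and all three are cut by $w$. So the piece pays $\alpha_w$ for each such
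pass. If it visits a node below the divider, it pays at least $2\gamma$ in addition.
Otherwise it follows the unique path through the nodes above the divider, and pays
an additional $2\alpha_w$ for each dip of $w$, or $2A_j\alpha$ in all. That path
consists of sides. The additional cost $2\gamma$ is also attained with sides, by
stepping down at $q_j$, following the successive lower nodes, and stepping up to
$q_{j+1}$. Over all rounds the passes cost $\tau S$.
\end{proof}

Once floor and ceiling have equal weight, inner paths are the only obstruction to
making $uv$ as long as possible.

\begin{lemma}\label{lem:feasible}
Let $\omega$ be a probability vector with $\varphi=\kappa$, under which every inner
path from $u$ to $v$ has length at least $1$. Then the vector $x$ obtained from
$x^\omega$ by setting $x_{uv}=1$ lies in $\Cyc$.
\end{lemma}
\begin{proof}
Inequalities that do not involve $uv$ hold because $x^\omega$ is an average of cut
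vectors. Those for the triangle $0uv$ hold because
$x_{0u}+x_{0v}=\varphi+(\varphi+\gamma+S)=1$.

It remains to treat a cycle formed by $uv$ and a path $P$ in $D$. If $uv\notin F$,
this edge alone contributes $1$ to \eqref{eq:cycle}. Otherwise $F'=F\setminus\{uv\}$
has even size, and the left side of \eqref{eq:cycle} equals
\[
\sum_{\text{wires }w}\omega_w\,|F'\mathbin{\triangle}P_w|,
\]
where $P_w$ is the set of edges of $P$ cut by $X^w$. The divider and the lines
separate $u$ from $v$, so their coefficients are odd and they contribute at least
$\gamma+S$. The coefficients of floor and ceiling are even. If either is positive,
the sum is at least $\gamma+S+2\varphi=1$.

If both are zero, then $F'=P_{\wf}=P_{\wc}$. Floor and ceiling never cross, so no
edge of $D$ is cut by both, and these three sets are empty. Hence $P$ is inner and
the sum is its length, which is at least $1$.
\end{proof}

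These lemmas determine the bound exactly.

\begin{theorem}\label{thm:game}
Let $Z=(2m+1)\nu+\tau$. The two-field MRF \eqref{eq:energy} has
\[
E_{MAP}=0,\qquad E_{PCC}=-\frac{2\max(\nu-k,0)}{Z}.
\]
If $\nu>k$, then $x\mapsto Z\alpha$ is an affine bijection from the minimizers of
$E$ over $\Cyc$ onto the optimal strategies of $A$.
\end{theorem}
\begin{proof}
At a cut vector, $\Phi$ is a nonnegative integer. If $\Phi\ge1$, the energy is
positive. If $\Phi=0$, the state is some $X^w$ by Lemma~\ref{lem:wire}. Its energy
is $0$ for the floor or ceiling, $2m-2$ for the divider, and $\tau+2k-1$ for a line.
Thus $E_{MAP}=0$.

Now let $x\in\Cyc$ and $\delta=\Phi(x)$. The path of sides in Lemma~\ref{lem:band}
has fewer than $n$ edges, so Lemma~\ref{lem:wire} gives
\begin{equation}\label{eq:path}
x_{uv}\le\gamma+\tau S+2\sum_j\min(\gamma,A_j\alpha)+n\delta .
\end{equation}
Define $\eta$ by $x_{uv}=(2m-1)\gamma+\tau S+2\eta+n\delta$. Some row satisfies
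$A_j\alpha\le\nu S$. Bounding the other $m-1$ minima in \eqref{eq:path} by $\gamma$,
we obtain
\begin{equation}\label{eq:eta}
\eta\le\gamma,\qquad \eta\le\nu S,\qquad E(x)=\delta+2kS-2\eta .
\end{equation}
If $\nu\le k$, this gives $E(x)\ge0$, and so $E_{PCC}=0$ by Lemma~\ref{lem:pcc}.

Suppose that $\nu>k$. By \eqref{eq:eta},
\begin{equation}\label{eq:cap}
1\ge x_{uv}\ge(2m-1)\gamma+\tau S+2\eta\ge\eta Z/\nu ,
\end{equation}
and therefore
\[
E(x)\ge\delta-2\eta(1-k/\nu)\ge-2(\nu-k)/Z .
\]
Equality requires $\delta=0$ and $\eta=\nu/Z$. Then \eqref{eq:cap} is tight
throughout, so $x_{uv}=1$, $\gamma=\nu/Z$ and $S=1/Z$. In particular
$x_{uv}=(2m+1)\gamma+\tau S$, and \eqref{eq:path} forces $A_j\alpha\ge\gamma$ for all
$j$. This says that $Z\alpha$ is an optimal strategy. Since $x_{uv}=1$, the triangle
$0uv$ forces $x_{0u}+x_{0v}=1$, which means $\varphi=\kappa$. By
Lemma~\ref{lem:wire}, $\alpha$ now determines $x$.

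Conversely, given an optimal strategy $y$, put $\alpha=y/Z$, $\gamma=\nu/Z$ and
$\varphi=\kappa=(1-\gamma-S)/2\ge0$. The shortest inner path has length
$(2m+1)\gamma+\tau S=1$. Lemma~\ref{lem:feasible} supplies a point of $\Cyc$ with
these weights, with $\Phi=0$ and with $x_{uv}=1$. Its energy is $-2(\nu-k)/Z$.
\end{proof}

Matrix games express linear programs \citep{Dantzig51}, so the theorem yields
universality. The reduction to small coefficients in the proof below is standard
\citep{Itai78,PW15}.

\begin{corollary}\label{cor:lp}
The following hold for two-field MRFs.
\begin{enumerate}
\item[(a)] Every nonempty rational polytope is affinely isomorphic to the set of
optimal pseudo-marginals of one of them.
\item[(b)] From a linear program of $L$ bits one can construct, in polynomial time,
one with $O(L^2)$ nodes and polynomially bounded integer parameters, such that
$E_{PCC}$ tells whether the program has an optimal solution. If it does, a solution
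is given by ratios of entries of any optimal pseudo-marginal.
\item[(c)] Deciding whether $E_{PCC}=E_{MAP}$ is P-complete under logarithmic-space
reductions, even for polynomially bounded integer parameters.
\end{enumerate}
\end{corollary}
\begin{proof}
For an integer matrix $M$, let $P(M)=\{y\ge0:My=0,\ \sum_wy_w=1\}$. Choose an integer
$K$ exceeding all $|M_{jw}|$. Form $A(M)$ by stacking $M$ on $-M$ and adding $K$ to
every entry. A probability vector $y$ then satisfies
\[
\min_jA(M)_j\,y=K-\|My\|_\infty,\qquad \max_jA(M)_j\,y=K+\|My\|_\infty .
\]
So the game $A(M)$ has value $K$ exactly when $P(M)$ is nonempty, and in that case
$P(M)$ is its set of optimal strategies.

(a) Translate the polytope into the nonnegative orthant and add slack variables.
Scale it so that the coordinates sum to at most $1$, and add one more variable to
make the sum equal to $1$. Multiplying the right-hand sides by this sum and clearing
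denominators gives the form $P(M)$. Apply Theorem~\ref{thm:game} to $A(M)$ with $k=0$.

(b) The primal and dual constraints, with equality of the objectives, form a system
$By=b$, $y\ge0$ of $O(L)$ bits. If it is feasible, it has a solution with
$\sum_wy_w\le2^{O(L)}$. Add this bound with a slack variable, and multiply all
right-hand sides by a new variable $y_0$. Every nonzero nonnegative solution now has
$y_0>0$, and $y/y_0$ solves the original system.

Next introduce variables for $2y_w,4y_w,\dots$ through equations of the form
$y'=2y''$, using as many as the longest coefficient of $y_w$ has bits. Expanding the
coefficients in binary gives a matrix $M$ with $O(L)$ rows and columns and entries
in $[-2,2]$. Take $K=3$ and $k=0$. Then $n=O(L^2)$ by \eqref{eq:size}. The bound
$E_{PCC}$ is strictly decreasing in $\nu$, so it tells whether $\nu=3$, and a
minimizer gives $y/y_0$ as ratios of entries of $\alpha$.

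(c) Evaluating a circuit of NAND gates is P-complete \citep{Ladner75}. Give each
input and gate a variable in $[0,1]$. For a gate $z$ with inputs $a,b$, impose
$z+a\ge1$, $z+b\ge1$ and $z+a+b\le2$. Fix the inputs, and fix the output to $1$. The
system is feasible exactly when the circuit accepts. Slack variables and a variable
$y_0$ as above give a matrix $M$ with entries in $[-2,2]$, such that $P(M)$ is
nonempty exactly in this case.

Apply the theorem to the transpose of $A(M)$, with $K=k=3$. By the minimax theorem
this game has value $3+\min_y\|My\|_\infty$, so the bound is tight exactly when the
circuit accepts. The swaps, the edges and their parameters can be listed with a
constant number of counters. The problem is in P because the cycle inequalities can
be separated in polynomial time \citep{BM86} and $E_{MAP}$ takes two matchings.
\end{proof}

With polynomially bounded weights, planar minimum-weight perfect matching is in NC
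\citep{AV20}. Unless $\mathrm{NC}=\mathrm P$, the bound is thus harder to compute in
parallel than the minimum energy that it bounds. Part (a) also shows how abruptly
the theorem of Barahona and Mahjoub fails. Deleting the edges $0r$ with $r\ne s,t$
projects $\Cyc$ onto the metric polytope of a graph with one crossing, and keeps the
coordinates $\alpha$. Every rational polytope is therefore affinely isomorphic to a
face of the metric polytope of such a graph.

A similar change occurs for undirected multicommodity flows. When the supply and
demand edges together form a planar graph, feasibility is equivalent to the cut
condition \citep{Seymour81}, which one matching can test.

\begin{corollary}
Feasibility of undirected fractional multicommodity flow is P-complete even when the
supply and demand edges can be drawn together with one crossing.
\end{corollary}
\begin{proof}
Use the instances of Corollary~\ref{cor:lp}(c). Remove $x_{0s}+(1-x_{0t})$ from
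$\Phi$, and replace $x_{0t}-x_{0s}$ by $x_{st}$ in each $\sigma_i$. The energy
becomes a linear form on the edges of $\G+st$, a graph with one crossing. Read its
positive coefficients as capacities and its negative coefficients as demands. By the
theorem of \citet{Iri71} and \citet{OK71}, the flow exists exactly when this form is
nonnegative on all semimetrics.

The first claim of Lemma~\ref{lem:wire} and the derivation of \eqref{eq:eta} use
only nonnegativity and the fact that an edge is no longer than a path between its
ends. They apply unchanged, so the form is nonnegative if $\nu\le k$. If $\nu>k$,
take a minimizer from Theorem~\ref{thm:game} and set $x_{st}=1$. As $x_{0s}=0$ and
$x_{0t}=1$, every edge of $\G+st$ is a shortest path. The lengths therefore extend
to a semimetric, on which the form is negative.
\end{proof}

\section{Counting Variational Parameters}

We return to the hope that a two-field MRF needs only a few parameters. We first
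allow the covering graph to be chosen after seeing $\theta$, and put no limit on its
size.

\begin{lemma}\label{lem:denominator}
If the energy has integer coefficients and $d(H)=d$, then $E_H$ is a rational number
with denominator at most $(d+1)^{(d+1)/2}$.
\end{lemma}
\begin{proof}
Equation~\eqref{eq:dual} is a linear program in the probabilities of the states of
$H$. It has one normalization equation and $d$ consistency equations, all with
coefficients $0$ and $\pm1$. Placing each $\theta_e$ on a single copy of $e$ makes
its objective integral. By Cramer's rule, a basic optimal solution has a common
denominator equal in absolute value to a determinant of order at most $d+1$ with
entries $0,\pm1$. Hadamard's inequality gives the bound.
\end{proof}

\begin{theorem}\label{thm:tailored}
For every $N\ge1$ there is a two-field MRF on $n=18N$ nodes, with integer parameters
of magnitude $O(n^2)$, for which $E_{PCC}$ has denominator greater than $2^N$. Every
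covering graph with $E_H=E_{PCC}$ for this MRF has $d(H)=\Omega(n/\log n)$.
\end{theorem}
\begin{proof}
Take $k=0$ and the $N\times N$ matrix with $A_{jj}=2$, $A_{j,j+1}=1$ and zeros
elsewhere. The band never turns back, so $\tau=1$, and \eqref{eq:size} gives $n=18N$.

The solution of $Az=\mathbf 1$ has $z_N=1/2$ and $z_j=(1-z_{j+1})/2$. Thus $z_j$ is a
positive odd multiple of $2^{-(N+1-j)}$. Reversing $z$ gives a solution of the
transposed system, so the two normalized vectors are optimal for the two players.
Hence $1/\nu=\sum_jz_j=h/2^N$ with $h$ odd, and
\[
E_{PCC}=-\frac{2^{N+1}}{(2N+1)2^N+h}
\]
in lowest terms. Lemma~\ref{lem:denominator} gives $(d+1)\log_2(d+1)>2N$.
\end{proof}

The PCC graph is chosen before $\theta$ is known. For planar covering graphs of this
kind, a topological argument removes the logarithm.

\begin{theorem}\label{thm:fixed}
For every $R\ge2$ there is a plane graph on $n=5R+2$ nodes, with nodes $s,t$ on
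adjacent faces, that has the following property. If a planar covering graph $H$
attains $E_{PCC}$ for all choices of $\theta_s$, $\theta_t$ and the pairwise
parameters, then $d(H)\ge R/2$.
\end{theorem}
\begin{proof}
Take $R$ wheels, each with a hub $c$ and a rim $a_1a_2a_3a_4$. Arrange them in a ring
by joining $a_3$ of each wheel to $a_1$ of the next. Join every $a_2$ to a node $s$
inside the ring, and every $a_4$ to a node $t$ outside it. Suppose that $d(H)<R/2$.
At most $d(H)$ pairs have more than one copy, so some wheel meets none of these
pairs. Fix that wheel. Let $Y=\{s,0,t\}$, and let $Y'$ be the set of nodes of the
other wheels.

The wheel, the path $a_2\,s\,0\,t\,a_4$, and a path from $a_3$ to $a_1$ through $Y'$
form a subdivision of $K_5$. Put $\theta=-1$ on the eight wheel edges and on the
first edge of each path. Put $\theta=1$ on the other path edges and $\theta=0$
elsewhere. After adding a constant, the energy counts the \emph{violated} edges,
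namely the uncut negative edges and the cut positive edges. Each of the ten
subdivided triangles has three negative edges, so its total violation is at least
$1$ by \eqref{eq:cycle}. Each edge lies in three of them. Hence $E_{PCC}\ge10/3$. We
will find a consistent distribution on $H$ with at most three violations.

Contract each component of the subgraph of $H$ induced by the copies of nodes of
$Y$, and call the resulting nodes copies of $Y$. Do the same for $Y'$. The new graph
$H'$ is planar. A state of $H'$ gives a state of $H$ that cuts no copy of a pair
inside $Y$ or inside $Y'$, so these pairs are consistent and unviolated. Pairs
meeting the wheel have at most one copy. Consistency therefore holds whenever all
edges between copies of $Y$ and copies of $Y'$ are cut with the same probability.

With $Y$ and $Y'$ regarded as nodes, the twelve edges of nonzero weight meeting the
wheel form a seven-node subdivision of $K_5$. Each has exactly one copy in $H'$.
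Since $H'$ is planar, one of the seven nodes is \emph{divided}, in the sense that its
edges do not all end at the same copy of it.

Suppose that $Y$ is divided. Give all copies of $a_2,a_4$ state $0$ and all copies of
$a_1,a_3,c$ state $1$. Fix states for the copies of $Y$ so that neither of its two
edges is violated. Give all copies of $Y'$ one common uniformly random state. The
violated edges are $ca_1$, $ca_3$ and one edge at $Y'$. Every edge between copies of
$Y$ and $Y'$ is cut with probability $1/2$. The case of $Y'$ is symmetric.

Suppose instead that a wheel node $a$ is divided. Some copy $a^*$ carries one or two
of its four edges. Give state $0$ to two of the other wheel nodes, including those to
which these edges lead in $K_5$, and state $1$ to the remaining two. All copies of
these four nodes receive the same state as the node. Give $a^*$ state $1$ and the
other copies of $a$ state $0$. At most three of the ten edges of $K_5$ now have equal
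states at their ends. Give all copies of $Y$ the state at the final end of the path
through $Y$, and likewise for $Y'$. Each path then has one violation if its ends
agree and none otherwise. The edges between copies of $Y$ and $Y'$ are all cut or
all uncut.

In every case \eqref{eq:dual} gives $E_H\le3<E_{PCC}$, a contradiction.
\end{proof}

\section{Discussion}

The cost of the cycle bound on a planar binary MRF has a sharp threshold. With unary
potentials on one face, it needs one matching and no variational parameters. With two
unary potentials on adjacent faces, it expresses all of linear programming and needs
$\Theta(n)$ parameters in the worst case, so the PCC graph is as economical as any
planar covering graph up to a constant factor. On the same models, branching on the
relative state of one pair of nodes solves the problem exactly. This argues for
combining covering graphs with branching when the unary potentials are sparse.

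Our results concern exact optimization in the worst case, and are compatible with the
fast convergence that \citet{YIF11} observed on random grids. We do not know whether
the quadratic size in Corollary~\ref{cor:lp}(b) can be reduced, or whether the
logarithm in Theorem~\ref{thm:tailored} is needed for planar covering graphs chosen
after seeing the parameters.

\end{document}
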